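# Sharp ε-Nash Rates for Mean-Field Strategies in Solar Renewable Energy Certificate Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Solar Renewable Energy Certificate (SREC) market, firms generate and trade certificates to avoid a per-unit penalty at a deadline. Shrivats, Firoozi and Jaimungal smooth the kink of this penalty, solve the single-period mean-field game, and obtain feedback strategies that are $o(N^{-1/2})$-Nash for $N$ firms. We determine how far this rate can be improved for these strategies, assuming positive baseline generation and sub-population proportions within $O(N^{-1/2})$ of their limits.

The answer depends on a cost ratio $\rho\in(0,1)$. For identical firms, $\rho>1/2$ means that trading is cheaper than generating. The worst-case Nash gap over smoothing widths, volatilities and initial inventories has exact order $1/N$, $(\log N)/N$ or $N^{-1/(2\rho)}$, according as $\rho<1/2$, $\rho=1/2$ or $\rho>1/2$. Thus every exponent in $(1/2,1]$ occurs. With fixed positive smoothing or non-degenerate noise the gap is $O(1/N)$, and we find the worst-case order of the constant as both vanish. We also compute the exponent of every fixed market with the unsmoothed penalty, Lipschitz volatilities, atomless initial laws and a positive fraction of exactly compliant firms. Finally, there are markets in which a frictionless speculator earns order $N$ from a round trip against these strategies if and only if $\rho>1/2$.

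## 1. Introduction

Many jurisdictions support solar power through tradable certificates. A regulated firm must surrender a prescribed number of them at a deadline, and pays a fixed penalty for each one that is missing. It can obtain them by generating solar energy or by buying from other firms. The value of a marginal certificate jumps at the requirement, and firms steer their inventories towards that point.

Shrivats, Firoozi and Jaimungal [13] model this market with quadratic generation and trading costs and a market clearing price. They round off the kink of the penalty over a width $\delta$ and solve the resulting mean-field game (MFG). Each of $N$ firms then applies the mean-field feedback to its own inventory and the observed price. Their $\epsilon$-Nash theorem [13, Section 5] gives $\epsilon=o(N^{-1/2})$ when the sub-population proportions converge fast enough. It does not track the dependence on $\delta$ or on the volatility.

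Related work suggests that the true rate might be $1/N$. Huang and Yang [9] and Liu [12] prove this bound for linear-quadratic games. Outside that class, Fujii and Takahashi [7] prove convergence of price-taking equilibria with smooth convex costs, and Campi and Wu [2] prove an $\epsilon$-Nash property for a renewable capacity game. Bayraktar and Zhang [1] obtain an upper bound whose exponent is inherited from the Hölder regularity of a reward. We know of no earlier MFG in which the exact exponent of the Nash gap has been shown to vary continuously with the cost parameters.

In this work we show that this happens in the SREC market. Consider identical firms with trading cost parameter $\gamma$ and generation cost parameter $\zeta$. The worst-case Nash gap over $\delta$, volatilities and initial laws has exact order
$$
N^{-1}\quad(\gamma>\zeta),\qquad N^{-1}\log N\quad(\gamma=\zeta),\qquad N^{-\frac12\left(1+\gamma/\zeta\right)}\quad(\gamma<\zeta).
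$$
The rate of [13] improves to $1/N$ for each fixed $\delta>0$. However, no exponent larger than $1/2$ is valid for all cost parameters if the bound is to cover the actual penalty and all volatilities. Theorem 5.3 describes the crossover between these two statements. Theorem 5.5 finds the exponent of a fixed market from the fraction of firms that comply exactly. Theorem 6.1 shows that $\gamma=\zeta$ is also the threshold for price manipulation. All results allow several sub-populations, and all concern the strategies of [13], not arbitrary strategy profiles.

The mechanism is a feedback loop. If the price is slightly above its mean-field value, each firm buys less than it had planned. It falls behind, its marginal value rises, and so does the price. The loop strengthens as the deadline approaches.

Several ingredients are known. The gradient bound of order $1/(T-t)$, which is Oleinik's estimate for the Burgers equation, and the atom at the cap appear in the emissions models of Carmona, Delarue, Espinosa and Touzi [4]. The comparison with the inviscid equation and the trapping of trajectories near the cap are ideas of Carmona and Delarue [3]. A trichotomy at reinforcement strength $1/2$ is familiar from urn models [5]. The notion of manipulation by round trips is that of Huberman and Stanzl [10], and time-varying liquidity is a known source of it [6]. Our contribution is to identify the feedback in the finite market and determine its exact effect on incentives.

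Section 2 recalls the model, and Section 3 treats the mean-field limit, including the unsmoothed penalty. Section 4 studies the finite-player price, Section 5 proves the sharp rates, and Section 6 treats manipulation. The propositions are proved in Appendix A.

## 2. The Model

### 2.1 Market rules and assumptions

We use the single-period model of [13]. We choose units so that the period is $[0,1]$ and the penalty per missing certificate is $1$, which leaves ratios of cost parameters unchanged. Throughout, $\tau=1-t$. Inside a time integral, $\tau$ is evaluated at the variable of integration.

There are $N\ge2$ firms, of which $N_k$ belong to sub-population $k\in\{1,\dots,K\}$. If firm $i$ belongs to sub-population $k$, we write $\gamma_i=\gamma_k$, and similarly for other parameters. The firm chooses a generation rate $g^i\ge0$ and a trading rate $\Gamma^i$, both progressively measurable and square integrable. Given the price $S$, its inventory and cost are
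$$
dX^i_t=(g^i_t+\Gamma^i_t)\,dt+\sigma^k_t\,dW^i_t,\qquad X^i_0=\xi^i,
$$
$$
J^i=\mathbb E\Big[\int_0^1\Big(\tfrac{\zeta_k}{2}(g^i_t-h^k_t)^2+\tfrac{\gamma_k}{2}(\Gamma^i_t)^2+S_t\Gamma^i_t\Big)dt+F_\delta(R_k-X^i_1)\Big].
$$
Here $F_\delta(x)=(x+\delta)^2/(4\delta)$ for $|x|<\delta$, and $F_\delta(x)=x_+$ otherwise. The actual market rule is $\delta=0$.

**Assumption 2.1.**

1. The numbers $\gamma_k,\zeta_k,\pi_k$ are positive, $\sum_k\pi_k=1$, and $|N_k/N-\pi_k|\le C_0N^{-1/2}$.
2. The functions $h^k$ and $\sigma^k$ are deterministic and continuous, with $h^k\ge\underline h>0$ and $\sigma^k\ge0$.
3. The initial inventories $\xi^i$ and Brownian motions $W^i$ are all independent. Each $\xi^i$ is square integrable, with a law depending only on its sub-population.

We fix the *structural parameters* $(\gamma_k,\zeta_k,\pi_k)_k$, $C_0$ and $\underline h$. A *market* is a choice of the remaining data: $\delta\ge0$, $R_k$, $h^k$, $\sigma^k$ and the initial laws. Positive constants $c,C,\ell_0,N_0$, and those implicit in $\asymp$, depend only on the structural parameters unless a result concerns a fixed market.

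### 2.2 The governing parameters

Define
$$
\lambda_k=\frac1{\gamma_k}+\frac1{\zeta_k},\qquad \rho_k=\frac1{\gamma_k\lambda_k}=\frac{\zeta_k}{\gamma_k+\zeta_k},\qquad \eta_k=\frac{\pi_k/\gamma_k}{\sum_{k'}\pi_{k'}/\gamma_{k'}},\qquad \rho=\sum_k\eta_k\rho_k\in(0,1).
$$
Let $\alpha(r)=\min\{1,1/(2r)\}$, with $\alpha(0)=1$, and set
$$
\ell=\min\Big\{1,\ \delta+\min_{k,t}(\sigma^k_t)^2\Big\},\qquad \tau_N=\ell+N^{-\alpha(\rho)}.
$$
The number $\rho$ measures the strength of the feedback. The number $\ell$ measures how much the kink is smoothed, by regularization or by noise.

## 3. The Mean-Field Game Limit

### 3.1 The optimal controls

Fix a sub-population, drop its index from all parameters except $\rho_k$, and fix a constant price $s\in[0,1]$. We describe a firm by its projected shortfall and a rescaling of it:
$$
q_t=R-X_t-\int_t^1h_r\,dr+\frac{s\tau}{\gamma},\qquad z_t=\frac{q_t}{\lambda\tau}.
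$$
Let $\Sigma_t^2=\int_t^1\sigma_r^2\,dr$ and $f_0(z)=\min\{z_+,1\}$. Let $\bar J$ denote the cost at the constant price $s$.

**Proposition 3.1 (Optimal feedback).** There is a continuous function $f:[0,1)\times\mathbb R\to[0,1]$, nondecreasing in $z$ and independent of $s$, with the following properties.

(a) The Lipschitz constant of $f(t,\cdot)$ is at most $\min\{1,\ \lambda\tau/(2\delta),\ \lambda\tau/\Sigma_t\}$.

(b) $\sup_z|f(t,z)-f_0(z)|\le C\big((\Sigma_t+\delta)/\tau\big)^{1/2}$.

(c) For every control, with $Y_t=f(t,z_t)$,
$$
\bar J(g,\Gamma)=\min\bar J+\mathbb E\int_0^1\Big[\frac\zeta2\Big(g_t-h_t-\frac{Y_t}\zeta\Big)^2+\frac\gamma2\Big(\Gamma_t-\frac{Y_t-s}{\gamma}\Big)^2\Big]dt.
$$

*Proof.* See Appendix A.1. ∎

The process $Y$ is the marginal value of a certificate. The *mean-field strategy* of [13] responds to an observed price $S$ by
$$
g_t=h_t+\frac{Y_t}{\zeta},\qquad \Gamma_t=\frac{Y_t-S_t}{\gamma},\qquad Y_t=f(t,z_t). \tag{3.1}
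$$
With $u=S-s$ and $B_t=\int_0^t\sigma_r(\lambda\tau)^{-1}dW_r$, this gives
$$
dq_t=\Big(\frac{u_t}{\gamma}-\lambda Y_t\Big)dt-\sigma_t\,dW_t,\qquad dz_t=\frac{z_t-Y_t+\rho_ku_t}{\tau}\,dt-dB_t. \tag{3.2}
$$
The feedback is bounded, and is Lipschitz in the state on compact subintervals of $[0,1)$. Hence (3.2) and the coupled systems below have unique strong solutions, and inventories extend continuously to $t=1$.

**Proposition 3.2 (Marginal value away from equilibrium).** Let $u$ be progressively measurable and square integrable. Under (3.1) there is a progressively measurable process $b$, with $0\le b_t\le\operatorname{Lip}f(t,\cdot)$, such that for $t<1$
$$
dY_t=\rho_kb_t\frac{u_t}{\tau}\,dt-b_t\,dB_t,\qquad \mathbb E\int_0^tb_r^2\,d\langle B\rangle_r\le1+2\int_0^t\frac{\mathbb E|u_r|}{\tau}\,dr. \tag{3.3}
$$
Moreover, up to null sets:

(a) If $I$ is an open interval and $\partial_zf\ge1-\kappa$ a.e. on $[t_0,1)\times I$, then $b_t\ge1-\kappa$ whenever $t\ge t_0$ and $z_t\in I$.

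(b) If each $z_t$ has a density bounded by $L$, then $\mathbb E[(1-b_t)\mathbf 1_{\{0<z_t<1\}}]\le2L\sup_z|f(t,z)-f_0(z)|$.

*Proof.* See Appendix A.2. ∎

### 3.2 Equilibrium SREC price

When $u=0$, the process $Y$ is a bounded martingale. The constant price $s$ therefore clears the mean-field market exactly when
$$
s=\sum_k\eta_k\,\mathbb E f^k\Big(0,\ \lambda_k^{-1}\big(R_k-\xi^k-\textstyle\int_0^1h^k\big)+\rho_ks\Big), \tag{3.4}
$$
where $\xi^k$ has the initial law of sub-population $k$. The right side is a $\rho$-contraction of $[0,1]$. From now on $s$ is its fixed point. In the setting of [13], this is the unique equilibrium found there.

We write $\bar X^i,\bar q^i,\bar z^i,\bar Y^i$ for the processes of firm $i$ when it faces the price $s$. They are independent across firms.

## 4. The Finite-Player Price

Let $\Lambda=\sum_i1/\gamma_i\asymp N$ and $w_i=1/(\gamma_i\Lambda)$, and put $\hat\rho=\sum_iw_i\rho_i=\rho+O(N^{-1/2})$. Suppose that all firms use (3.1). We also allow an outsider to buy at rate $\Lambda\theta_t$, but $\theta=0$ except in Proposition 4.3(a) and Section 6. Market clearing gives
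$$
S_t=\sum_iw_iY^i_t+\theta_t .
$$
Put $y=\sum_iw_iY^i-s$, so that $u=y+\theta$. By Proposition 3.2,
$$
dy_t=A_t\frac{u_t}{\tau}\,dt+dM_t,\qquad A_t=\sum_iw_i\rho_ib^i_t\in[0,\hat\rho],\qquad dM_t=-\sum_iw_ib^i_t\,dB^i_t, \tag{4.1}
$$
with $M_0=0$. By independence, (3.3) and (3.4),
$$
\mathbb Ey_0^2\le\frac CN,\qquad \mathbb E\langle M\rangle_t\le\frac CN\Big(1+\int_0^t\frac{\mathbb E|u_r|}{\tau}\,dr\Big). \tag{4.2}
$$
When $\theta=0$ we have $u=y$ and $|u|\le1$, and Tanaka's formula shows that $\mathbb E|u_t|$ is nondecreasing.

**Proposition 4.1 (Maximal amplification).** In every market, $\mathbb Eu_t^2\le CN^{-1}(\tau+\ell)^{-2\rho}$ for $\tau\ge1/N$.

*Proof.* See Appendix A.3. ∎

This amplification is attained when nearly all firms aim to meet the requirement exactly.

**Definition 4.2.** A *test market* has a common constant volatility $\sigma\ge0$, a width $\delta\ge0$ with $\ell=\sigma^2+\delta\le\ell_0$, and initial inventories
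$$
\xi^i=R_k-\int_0^1h^k_t\,dt+\frac1{2\gamma_k}-\lambda_kV^i,\qquad V^i\ \text{uniform on }[\tfrac13,\tfrac23].
$$
The constant $\ell_0>0$ is taken small enough for the proofs below.

**Proposition 4.3 (Amplification in test markets).** In a test market the following hold.

(a) If $\theta$ is bounded and deterministic, then for a.e. $t$ with $\tau\ge\ell$,
$$
\mathbb E(\hat\rho-A_t)^2\le C\Big((\ell/\tau)^{1/4}+\int_0^t\frac{\mathbb E|u_r|}{\tau}\,dr\Big).
$$

(b) Let $\theta=0$ and $p_t=N^{-1/2}\tau^{-\hat\rho}$. Then $\mathbb E|\sqrt N u_0|\ge c$. For $H\ge1$ and $\tau\ge H\tau_N$,
$$
p_t\le CH^{-\rho},\qquad \mathbb E\big|u_t/p_t-\sqrt N u_0\big|\le CH^{-\rho/8}.
$$

*Proof.* See Appendix A.4. ∎

In a general market with $\delta=0$, the exponent is determined by the firms that end exactly at the requirement. With $\bar X^k$ the mean-field inventory of a representative firm, define
$$
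\rho_*=\sum_k\eta_k\rho_k\,\mathbb P(\bar X^k_1=R_k)\in[0,\rho].
$$

**Proposition 4.4 (Amplification in a fixed market).** Fix a market with $\delta=0$.

(a) Uniformly in $\tau\ge1/N$, we have $\mathbb Eu_t^2\le N^{-1+o(1)}\tau^{-2\rho_*}$.

(b) Suppose that the $\sigma^k$ are Lipschitz, the initial laws are atomless, and $\rho_*>0$. Then, for each $\beta\in(0,\alpha(\rho_*))$,
$$
\mathbb E|u_{1-N^{-\beta}}|=N^{-1/2+\beta\rho_*+o(1)}.
$$

*Proof.* See Appendix A.5. ∎

The proof also explains when $\rho_*>0$. With Lipschitz volatilities and initial laws of full support, such as Gaussians, this holds if and only if some $\sigma^k$ vanishes at the deadline. An example is a market whose generation uncertainty is resolved before certificates are due.

## 5. The ε-Nash Property

If firm $i$ deviates to $(g,\Gamma)$ while the others keep the feedback (3.1), the clearing price becomes
$$
\tilde S_t=\frac{1}{\Lambda_{-i}}\Big(\sum_{j\ne i}\frac{\tilde Y^j_t}{\gamma_j}+\Gamma_t\Big),\qquad \Lambda_{-i}=\Lambda-\frac1{\gamma_i}, \tag{5.1}
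$$
where $\tilde Y^j$ is the marginal value of firm $j$ when it faces $\tilde S$.

**Definition 5.1.** The *Nash gap* $\epsilon_N$ is the supremum, over firms and deviations, of the resulting reduction in the deviator's cost.

In [13], a deviation is adapted to the firm's own inventory and the price. Our lower bounds use only such deviations. Our upper bounds allow the deviator to observe all initial inventories and all Brownian motions. Every statement below therefore holds under either convention.

**Proposition 5.2 (Nash gap and price fluctuations).** Let $u=S-s$ be computed without any deviation.

(a) $\epsilon_N\le C\big(\mathbb E\int_0^1u_t^2\,dt+N^{-2}\big)$.

(b) Let $e$ be progressively measurable for the filtration of $S$, with $|e|\le\underline h$ and $\int_0^1e_t\,dt=0$ a.s. Then
$$
\epsilon_N\ge\mathbb E\int_0^1e_tu_t\,dt-\frac{\max_k\zeta_k}{2}\,\mathbb E\int_0^1e_t^2\,dt .
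$$

*Proof.* See Appendix A.6. ∎

We can now state the main result. Define
$$
\mathcal E(N,\ell)=\frac1N\int_0^1(r+\tau_N)^{-2\rho}\,dr\ \asymp\
\begin{cases}
N^{-1},&\rho<\frac12,\\[2pt]
N^{-1}\log\big(1+\min\{N,1/\ell\}\big),&\rho=\frac12,\\[2pt]
\min\big\{N^{-1/(2\rho)},\ N^{-1}\ell^{1-2\rho}\big\},&\rho>\frac12,
\end{cases}
$$
where negative powers of $\ell=0$ are read as $+\infty$.

**Theorem 5.3 (Sharp ε-Nash rate).** Under Assumption 2.1, the mean-field strategies satisfy:

(i) $\epsilon_N\le C\,\mathcal E(N,\ell)$ in every market;

(ii) $\epsilon_N\ge c\,\mathcal E(N,\ell)$ in every test market, for all $N\ge N_0$.

*Proof.* (i) For $\tau\ge1/N$ we have $\mathbb Eu_t^2\le CN^{-1}(\tau+\tau_N)^{-2\rho}$. When $\tau+\ell\ge N^{-\alpha(\rho)}$, this follows from Proposition 4.1. Otherwise $\alpha(\rho)=1/(2\rho)$, and it follows from $|u|\le1$. Times with $\tau<1/N$ contribute at most $1/N\le C\mathcal E$ to $\mathbb E\int u^2$. Now apply Proposition 5.2(a).

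(ii) Let $H$ be a large constant, fixed below, and let $t_1=1-H\tau_N$. Once $H$ is fixed, we choose $\ell_0$ and $N_0$ so that $t_1\ge1/2$. Let $\bar p$ be the mean of $p$ over $[0,t_1]$, and put $\phi=(p-\bar p)\mathbf 1_{[0,t_1]}$. Norms in this proof are those of $L^2(0,t_1)$.

Since $\hat\rho$ lies in a fixed compact subset of $(0,1)$, we have $\bar p^2\le C/N$ and $\|\phi\|^2\ge\min_x\int_0^{1/2}(p_t-x)^2dt\ge c/N$. Hence $\|p\|\le C\|\phi\|$, with $C$ independent of $H$.

Let $\chi=\operatorname{sign}(u_0)$. Since $\int\phi\,p=\|\phi\|^2$, Proposition 4.3(b) gives
$$
\mathbb E\int_0^1\chi\phi_tu_t\,dt\ \ge\ \mathbb E|\sqrt Nu_0|\,\|\phi\|^2-CH^{-\rho/8}\|\phi\|\,\|p\|\ \ge\ c\|\phi\|^2
$$
for $H$ large enough. The function $\phi$ is bounded by a constant, so Proposition 5.2(b) applies to $e=a\chi\phi$ for a small constant $a>0$. It yields
$$
\epsilon_N\ge c\|\phi\|^2\ge c\|p\|^2\ge\frac cN\int_{H\tau_N}^1r^{-2\rho}\,dr\ge c\,\mathcal E(N,\ell).
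$$
Here we used $r^{\hat\rho}\asymp r^{\rho}$ for $1/N\le r\le1$. ∎

**Corollary 5.4 (The exponent 1/2 is optimal).** For $N\ge N_0$, the supremum of $\epsilon_N$ over all markets has order $N^{-1}$ if $\rho<\frac12$, order $N^{-1}\log N$ if $\rho=\frac12$, and order $N^{-1/(2\rho)}$ if $\rho>\frac12$. This order is attained by the single test market with $\sigma=\delta=0$. It is unchanged if the supremum is restricted to $\delta>0$ and constant positive volatility.

In particular, the supremum is always $o(N^{-1/2})$. For each $a>\frac12$, there are cost parameters for which it is not $O(N^{-a})$.

*Proof.* Apply Theorem 5.3, using test markets with $\ell=0$, or with $\sigma,\delta>0$ and $\ell\le1/N$. For the last claim, take identical firms with $\gamma/\zeta<\min\{1,2a-1\}$. Then $1/(2\rho)=\frac12(1+\gamma/\zeta)<a$. ∎

*Remark.* The parameters in the numerical experiments of [13] give $\rho=31/66$, just below the threshold. Exchanging the two population weights gives $\rho=43/78$, which is above it.

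The slow rates are not confined to test markets.

**Theorem 5.5 (The exponent of a fixed market).** Fix a market with $\delta=0$ satisfying Assumption 2.1. Then $\epsilon_N\le N^{-\alpha(\rho_*)+o(1)}$. If the volatilities are Lipschitz, the initial laws are atomless, and $\rho_*>0$, then
$$
\lim_{N\to\infty}\frac{\log(1/\epsilon_N)}{\log N}=\min\Big\{1,\frac1{2\rho_*}\Big\}.
$$

*Proof.* For the upper bound, use Proposition 4.4(a) when $\tau\ge N^{-\alpha(\rho_*)}$ and $|u|\le1$ otherwise. Then apply Proposition 5.2(a).

For the lower bound, fix $0<\beta<\alpha(\rho_*)$ and $\beta(1-\rho_*)<\beta'<\beta$. Let $t'=1-N^{-\beta'}$, and let $\chi\in\{-1,1\}$ be the sign of $u_{t'}$. Define
$$
I_-=[t',\,t'+\tfrac12N^{-\beta}],\qquad I_+=[1-N^{-\beta},\,1-\tfrac12N^{-\beta}],\qquad m=\mathbb E|u_{1-N^{-\beta}}|.
$$
By Proposition 4.4, $m=N^{-1/2+\beta\rho_*+o(1)}$, and $\mathbb E|u_t|=o(m)$ uniformly on $I_-$.

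We next show that the sign $\chi$ persists. Let $n(t)=\mathbb E[((\chi u_t)_-)^2]$, so that $n(t')=0$. Itô's formula, (4.1) and (4.2) give
$$
n(t)\le\frac{C\log N}{N}+\int_{t'}^t\frac{2n(r)}{\tau}\,dr,\qquad t'\le t\le1-1/N.
$$
By Gronwall's lemma, $n(t)^{1/2}\le N^{-1/2+\beta-\beta'+o(1)}=o(m)$ on $I_+$. Since $\mathbb E|u_t|$ is nondecreasing, on $I_+$ we obtain
$$
\mathbb E[\chi u_t]=\mathbb E|u_t|-2\,\mathbb E(\chi u_t)_-\ge(1-o(1))\,m.
$$
Apply Proposition 5.2(b) to $e=am\chi(\mathbf 1_{I_+}-\mathbf 1_{I_-})$ with a small constant $a>0$. This gives
$$
\epsilon_N\ge cm^2N^{-\beta}=N^{-1+\beta(2\rho_*-1)+o(1)}.
$$
Let $\beta\downarrow0$ if $\rho_*\le\frac12$, and $\beta\uparrow1/(2\rho_*)$ otherwise. ∎

## 6. Price Manipulation

One might also try to strengthen the $\epsilon$-Nash theorem by removing the deviator's trading friction. Consider a speculator with no inventory, generation, requirement or trading cost. As in [13], short positions are allowed. The speculator buys at rate $\Lambda\theta_t$, where $\theta$ is progressively measurable and square integrable, while the $N$ firms keep the strategies (3.1).

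Call $\theta$ a *round trip* if $\int_0^1\theta_t\,dt=0$ a.s. Its expected profit is
$$
\Pi(\theta)=-\Lambda\,\mathbb E\int_0^1\theta_tS_t\,dt=\Lambda\,\mathbb E\int_0^1(y_t-u_t)u_t\,dt. \tag{6.1}
$$
Let $\Pi_N$ be the supremum of this profit over round trips. Since $|y|\le1$, we always have $\Pi_N\le\Lambda/4$. At the constant mean-field price, every round trip would earn zero.

**Theorem 6.1 (Manipulation threshold).** Let Assumption 2.1 hold.

(i) In every market, $\Pi_N\le C$ if $\rho<\frac12$, and $\Pi_N\le C\sqrt N$ if $\rho=\frac12$.

(ii) If $\rho>\frac12$, there is a smooth deterministic round trip $\theta$ with $\Pi(\theta)\ge cN$ in every test market, for all $N\ge N_0$.

*Proof.* (i) Let $\|\cdot\|$ be the norm of $L^2(dt\otimes\mathbb P)$. By (6.1), $\Pi(\theta)\le\Lambda(\|y\|-\|u\|)\|u\|$, so we may assume $\|u\|\le1$. Integrating (4.2) and using Fubini's theorem gives $\|y_0+M\|^2\le C(1+\|u\|)/N\le C/N$.

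Hardy's inequality [8, Theorem 328] states that
$$
\int_0^1\Big(\int_x^1\frac{|\phi(r)|}{r}\,dr\Big)^2dx\le4\int_0^1\phi(r)^2\,dr.
$$
Applied pathwise in (4.1), it gives $\|y\|\le2\hat\rho\|u\|+CN^{-1/2}\le2\rho\|u\|+CN^{-1/2}$. Hence
$$
\Pi(\theta)\le\Lambda\big(CN^{-1/2}\|u\|-(1-2\rho)\|u\|^2\big),
$$
and both claims follow.

(ii) Choose $\psi\in C_c^\infty(0,\infty)$ with
$$
\int(\psi')^2<\Big(\frac\rho2-\frac14\Big)\int\psi^2,\qquad \int e^{-x/2}\psi(x)\,dx=0.
$$
A sufficiently wide bump satisfies the first condition. A suitable linear combination of two disjoint translates of it satisfies both. Put
$$
y^\circ_t=\tau^{-1/2}\psi(\log(1/\tau)),\qquad u^\circ_t=\frac{\tau}{\rho}\,\frac{dy^\circ_t}{dt}.
$$
Both are supported in some $[0,t_1]$ with $t_1<1$. The substitution $x=\log(1/\tau)$ and an integration by parts give $\int y^\circ=\int u^\circ=0$ and
$$
\Pi^\circ:=\int_0^1(y^\circ_t-u^\circ_t)u^\circ_t\,dt=\frac1{\rho^2}\Big[\Big(\frac\rho2-\frac14\Big)\int\psi^2-\int(\psi')^2\Big]>0.
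$$

Take the round trip $\theta=a(u^\circ-y^\circ)$ with $a\in(0,1)$. Suppose that $\ell\le\min\{a^4,1-t_1\}$ and $N\ge a^{-3}$. Constants below do not depend on $a$.

On $[0,t_1]$ we have $\mathbb EM_t^2\le C/N$, so (4.1) and Gronwall's lemma give $(\mathbb Eu_t^2)^{1/2}\le Ca$. Proposition 4.3(a) then gives $\mathbb E(A_t-\rho)^2\le Ca$. The error $D=y-ay^\circ=u-au^\circ$ satisfies
$$
dD_t=\frac{\rho D_t+(A_t-\rho)u_t}{\tau}\,dt+dM_t,\qquad D_0=y_0.
$$
By the Cauchy–Schwarz and Gronwall inequalities, $\mathbb E|D_t|\le Ca^{3/2}$ on $[0,t_1]$. Therefore $\Pi(\theta)\ge\Lambda(a^2\Pi^\circ-Ca^{5/2})$. Fix $a$ small, and then choose $\ell_0$ and $N_0$ accordingly. ∎

*Remark.* Part (ii) includes fixed markets with $\sigma,\delta>0$. There, an ordinary firm can gain only order $1/N$, while the speculator gains order $N$. The profit remains of order $N$ if the speculator has a trading cost parameter at most $c/N$.

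## 7. Conclusion

For the mean-field strategies of [13], the best Nash rate that is uniform over markets is $N^{-\min\{1,1/(2\rho)\}}$, with a logarithmic correction at $\rho=1/2$. Smoothing or non-degenerate noise restores the rate $1/N$, but for $\rho>1/2$ the worst-case constant grows like $\ell^{1-2\rho}$. The same threshold decides whether these strategies can be manipulated on the scale of the whole market.

We have not determined the exact order of the speculator's profit at $\rho=1/2$, nor removed the factor $N^{o(1)}$ in Theorem 5.5. It would also be of interest to know how banking across compliance periods changes the feedback.

## Appendix A. Proofs

We use two elementary facts repeatedly.

First, consider two copies of a firm that use (3.1) with the same noise, and write $\Delta$ for differences between them. Since $f$ is nondecreasing, $\operatorname{sign}(\Delta q)\,\Delta Y=|\Delta Y|$. Thus (3.2) gives
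$$
|\Delta q_t|+\lambda\int_{t_0}^t|\Delta Y_r|\,dr\le|\Delta q_{t_0}|+\frac1\gamma\int_{t_0}^t|\Delta S_r|\,dr. \tag{A.1}
$$

Second, $\sqrt Ny_0$ has bounded mean, and its centred part is a sum of $N$ independent variables of size $O(N^{-1/2})$. Its fourth moment is therefore bounded. Hölder's inequality $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}$ then shows that
$$
\operatorname{Var}(\sqrt Ny_0)\ge c\quad\Longrightarrow\quad\mathbb E|\sqrt Ny_0|\ge c'. \tag{A.2}
$$

### A.1 Proof of Proposition 3.1

Define, with the infimum taken over progressively measurable square-integrable $m$,
$$
U(t,q)=\inf_m\mathbb E\Big[\int_t^1\frac\lambda2m_r^2\,dr+F_\delta\Big(q-\lambda\int_t^1m_r\,dr-\int_t^1\sigma_r\,dW_r\Big)\Big].
$$
Define $U^n$ in the same way, with $F_\delta$ mollified at scale $1/n$ and $\sigma$ replaced by smooth functions $\sigma_n\ge\sigma+1/n$ that converge uniformly to $\sigma$. Let $U^0$ be the value for $\sigma=\delta=0$. Direct minimization gives $U^0_q=f_0(q/(\lambda\tau))$. Since $F_\delta$ is $1$-Lipschitz, $U^n\to U$ uniformly, and
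$$
|U-U^0|\le\Sigma_t+\delta,\qquad |U-F_\delta|\le\Sigma_t+\lambda\tau/2. \tag{A.3}
$$

By classical uniformly parabolic theory [11, Chapter V] and verification, $U^n$ is smooth, has bounded $q$-derivatives of every positive order, and solves
$$
U^n_t-\tfrac\lambda2(U^n_q)^2+\tfrac12\sigma_n^2U^n_{qq}=0.
$$
Put $v^n=U^n_q$, $P=v^n_q$ and $\mathcal L=\partial_t-\lambda v^n\partial_q+\frac12\sigma_n^2\partial_q^2$. Then $\mathcal Lv^n=0$ and $\mathcal LP=\lambda P^2$. The maximum principle, using comparison with solutions of $\dot P=\lambda P^2$, gives
$$
0\le v^n\le1,\qquad 0\le P\le\frac1{\lambda\tau+2\delta}.
$$
With $\Sigma_{n,t}^2=\int_t^1\sigma_n^2$, we also have
$$
\mathcal L\big((v^n)^2+\Sigma_{n,t}^2P^2\big)=\Sigma_{n,t}^2\big(2\lambda P^3+\sigma_n^2P_q^2\big)\ge0.
$$
Hence $(v^n)^2+\Sigma_{n,t}^2P^2\le1$, and so $P\le1/\Sigma_t$.

Now use the interpolation inequality $\|\phi'\|_\infty^2\le4\|\phi\|_\infty\|\phi''\|_\infty$. Applied to $U^n-U^{n'}$, it shows that $v^n\to v:=U_q$ uniformly on $[0,t]\times\mathbb R$ for each $t<1$. Set $f(t,z)=v(t,\lambda\tau z)$. The bounds on $P$ give (a). The same inequality applied to $U-U^0$ gives (b).

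For (c), note that $dq_t=-[(g_t-h_t)+(\Gamma_t+s/\gamma)]\,dt-\sigma_t\,dW_t$ and $q_1=R-X_1$. The running cost equals $\frac\zeta2(g-h)^2+\frac\gamma2(\Gamma+s/\gamma)^2-s^2/(2\gamma)$. Apply Itô's formula to $U^n(r,q_r)$ on $[0,t]$ and complete the two squares. The error term $\frac12(\sigma^2-\sigma_n^2)P$ vanishes as $n\to\infty$. Then let $t\to1$, using (A.3).

This gives (c) with $\mathbb EU(0,q_0)-s^2/(2\gamma)$ in place of $\min\bar J$. The two are equal, because (3.1) with $S=s$ is admissible and makes both squares vanish. ∎

### A.2 Proof of Proposition 3.2

The function $v=U_q$ is Lipschitz in $q$ and solves $v_t-\lambda vv_q+\frac12\sigma^2v_{qq}=0$ in distributions. Let $\varphi_n$ be a nonnegative mollifier in $q$ supported in $[-1/n,1/n]$, and put $\hat v^n=v*\varphi_n$. Then $\hat v^n$ is $C^{1,2}$, and
$$
\hat v^n_t-\lambda v\,\hat v^n_q+\tfrac12\sigma^2\hat v^n_{qq}=\lambda\big[(vv_q)*\varphi_n-v\,(v_q*\varphi_n)\big]=O(1/n),
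$$
uniformly on $[0,t]\times\mathbb R$ for each $t<1$. Put $b^n_t=\lambda\tau\,\hat v^n_q(t,q_t)\in[0,\operatorname{Lip}f(t,\cdot)]$. Itô's formula and (3.2) give
$$
d\hat v^n(t,q_t)=\rho_kb^n_t\frac{u_t}{\tau}\,dt-b^n_t\,dB_t+O(1/n)\,dt.
$$
Let $b$ be a weak subsequential limit of $b^n$ in $L^2(dt\otimes\mathbb P)$. Both integrals pass to the weak limit, which proves the identity in (3.3). The inequality in (3.3) follows from Itô's formula for $Y^2$ and $0\le Y\le1$. The argument applies from any initial time and state.

The variable $b^n_t$ is a mollification of $\partial_zf(t,\cdot)$ evaluated at $z_t$. On the set described in (a) we have $\liminf_nb^n_t\ge1-\kappa$, and this bound passes to the weak limit. In (b),
$$
\limsup_n\mathbb E\big[(1-b^n_t)\mathbf 1_{\{0<z_t<1\}}\big]\le L\int_0^1(1-\partial_zf)\,dz=L\big(1-f(t,1)+f(t,0)\big).
$$
Integrate over an arbitrary time interval and pass to the limit to obtain (b). ∎

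### A.3 Proof of Proposition 4.1

By Proposition 3.1(a), $b^i_t\le L_t:=\min\{1,C\sqrt{\tau/\ell}\}$, where $L_t=1$ if $\ell=0$. Moreover,
$$
\int_0^t\frac{L_r}{1-r}\,dr\le C+\log\frac1{\tau+\ell}.
$$
Let $m(t)=\mathbb Eu_t^2+1/N$, so that $N^{-1}\mathbb E|u_t|\le N^{-1/2}m(t)$. Itô's formula, (4.1) and (4.2) give
$$
m(t)\le\frac CN+\int_0^t\big(2\hat\rho L_r+CN^{-1/2}\big)\frac{m(r)}{1-r}\,dr.
$$
For $\tau\ge1/N$, Gronwall's lemma yields $m(t)\le CN^{-1}(\tau+\ell)^{-2\rho}\exp(CN^{-1/2}\log N)$. The last factor is bounded. ∎

### A.4 Proof of Proposition 4.3

In a test market, $z^i_0=V^i+\rho_i(s-\frac12)$. By Proposition 3.1(b),
$$
\sup_z|f^k(t,z)-f_0(z)|\le C(\ell/\tau)^{1/4}\qquad\text{for }\tau\ge\ell. \tag{A.4}
$$
At $s=\frac12$, the right side of (3.4) is $\frac12+O(\ell^{1/4})$. The contraction property therefore gives $|s-\frac12|\le C\ell^{1/4}$. For small $\ell_0$ it follows that $z^i_0\in[\frac14,\frac34]$ and $\operatorname{Var}Y^i_0\ge c$. The density of $z^i_0$ is bounded by $3$.

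(a) Fix the Brownian paths and all other initial inventories, and increase $z^i_0$ by $d>0$. By (3.2), the resulting differences satisfy
$$
\tau\frac{d}{dt}\Delta z^j=(1-a_j)\Delta z^j+\rho_j\sum_lw_la_l\,\Delta z^l,
$$
where $a_j(t)\in[0,1]$ are difference quotients of the functions $f^k$. All coefficients are nonnegative. Hence all differences stay nonnegative, and $\Delta z^i_t\ge d$.

The map $z^i_0\mapsto z^i_t$ therefore does not shrink distances, so $z^i_t$ also has density at most $3$. By Proposition 3.2(b) and (A.4),
$$
\mathbb E(1-b^i_t)\le C(\ell/\tau)^{1/4}+\mathbb P\big(z^i_t\notin(0,1)\big).
$$
Until $z^i$ leaves $(0,1)$, the difference $|z^i-Y^i|$ is bounded by (A.4). By (3.2), an exit by time $t$ forces
$$
\frac14\le C(\ell/\tau)^{1/4}+\int_0^t\frac{|u_r|}{1-r}\,dr+\sup_{r\le t}|B^i_r|.
$$
Doob's inequality gives $\mathbb E\sup_{r\le t}|B^i_r|\le C(\ell/\tau)^{1/2}$, and Markov's inequality then bounds the exit probability. Finally, $(\hat\rho-A_t)^2\le\hat\rho-A_t\le\sum_iw_i(1-b^i_t)$. This proves (a).

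(b) The bound on $\mathbb E|\sqrt Nu_0|$ follows from (A.2). For $\tau\ge H\tau_N$ we have $p_t\asymp N^{-1/2}\tau^{-\rho}\le H^{-\rho}$. Proposition 4.1 gives $\mathbb Eu_t^2\le Cp_t^2$, and hence $\int_0^t\mathbb E|u_r|(1-r)^{-1}dr\le Cp_t$. By (4.1),
$$
d\Big(\frac{u_t}{p_t}\Big)=-\frac{\hat\rho-A_t}{\tau}\,\frac{u_t}{p_t}\,dt+\frac{dM_t}{p_t}.
$$
By (a) and the Cauchy–Schwarz inequality, the integrated drift has $L^1$ norm at most
$$
C\int_0^t\big((\ell/\tau)^{1/8}+p_r^{1/2}\big)\frac{dr}{\tau}\le C\big(H^{-1/8}+H^{-\rho/2}\big).
$$
Since $d\langle M\rangle_t\le C\sigma^2N^{-1}\tau^{-2}dt$ and $p_t^{-2}\le N$, the martingale term has $L^2$ norm at most $CH^{-1/2}$. ∎

### A.5 Proof of Proposition 4.4

Constants may now depend on the market and on the auxiliary parameters, and $N$ is large. By Proposition 4.1, Minkowski's inequality and $\rho<1$,
$$
\mathbb E\Big(\int_0^1|u_t|\,dt\Big)^2\le\frac CN. \tag{A.5}
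$$
By (A.1),
$$
|q^i_t-\bar q^i_t|\le\frac1{\gamma_i}\int_0^t|u_r|\,dr. \tag{A.6}
$$

**Proof of (a).** Fix $\kappa\in(0,1)$ and put $t_0=1-N^{-\kappa}$. For $t\le t_0$, Proposition 4.1 gives $\mathbb Eu_t^2\le CN^{-1+2\kappa}$. Choose $d>0$ with $\sum_k\eta_k\rho_k\mathbb P(|\bar q^k_1|\le2d)<\rho_*+\kappa$, and define
$$
I=\{i:|q^i_{t_0}|\le d\},\qquad G=\Big\{\sum_{i\in I}w_i\rho_i\le\rho_*+\kappa\Big\}.
$$
Both are determined at time $t_0$. By (A.5) and (A.6), $I\subset\{i:|\bar q^i_{t_0}|\le2d\}$ outside an event of probability $O(1/N)$. The events $\{|\bar q^i_{t_0}|\le2d\}$ are independent, and the limit superior of their probabilities is at most $\mathbb P(|\bar q^i_1|\le2d)$. Chebyshev's inequality gives $\mathbb P(G^c)\le C/N$.

We next show that firms outside $I$ barely affect the price after $t_0$. By convexity and (A.3), $v(t,q)\to\mathbf 1_{\{q>0\}}$ as $t\to1$, uniformly away from $q=0$. Start a firm facing the price $s$ from $(t,q)$, where $t\ge t_0$ and $|q|\ge d/2$. Its marginal value is a bounded martingale, with limit $\mathbf 1_{\{q_1>0\}}$ on $\{q_1\ne0\}$. The drift of its shortfall is bounded, so a Gaussian tail bound shows that $q_1$ has the sign of $q$ except with probability $Ce^{-cN^\kappa}$. Hence
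$$
|v(t,q)-\mathbf 1_{\{q>0\}}|\le Ce^{-cN^\kappa}\qquad(t\ge t_0,\ |q|\ge d/2).
$$
The same tail bound shows that each $q^i$ stays within $d/2$ of $q^i_{t_0}$, except with probability $Ce^{-cN^\kappa}$. Therefore the bounded process
$$
\hat u_t=u_{t_0}+\sum_{i\in I}w_i(Y^i_t-Y^i_{t_0}),\qquad t\ge t_0,
$$
satisfies $\mathbb E|u_t-\hat u_t|\le Ce^{-cN^\kappa}$.

Let $\hat m(t)=\mathbb E[\mathbf 1_G\hat u_t^2]$. For $\tau\ge1/N$, Itô's formula, (3.3) and (4.2) give
$$
\hat m(t)\le CN^{-1+2\kappa}+\frac{C\log N}{N}+\int_{t_0}^t\frac{2(\rho_*+\kappa)\hat m(r)+Ce^{-cN^\kappa}}{1-r}\,dr.
$$
Gronwall's lemma yields $\hat m(t)\le CN^{-1+4\kappa}\tau^{-2\rho_*}$. The estimates on $\mathbb P(G^c)$ and $u-\hat u$ give the same bound for $\mathbb Eu_t^2$. Since $\kappa$ is arbitrary, (a) follows.

**Proof of (b).** The upper bound follows from (a). We prove the lower bound in five steps.

*Step 1: Confinement.* If $\sigma^k_1>0$, Girsanov's theorem on a terminal interval shows that $\bar q^k_1$ has no atoms. Such a sub-population does not contribute to $\rho_*$. Call the other sub-populations *quiet*.

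In a quiet sub-population $\sigma_t\le C\tau$. Hence $B$ is continuous on $[0,1]$, $\Sigma_t\le C\tau^{3/2}$, and $|f-f_0|\le C\tau^{1/4}$. Suppose that $z_{t_0}\in[2d,1-2d]$ and
$$
C(1-t_0)^{1/4}+\sup_{t\ge t_0}|B_t-B_{t_0}|+\int_{t_0}^{t_1}\frac{|u_t|}{\tau}\,dt<d. \tag{A.7}
$$
Then (3.2) implies that $z_t\in(d,1-d)$ for $t_0\le t<t_1$.

*Step 2: In a quiet sub-population, $\partial_zf(t,\cdot)\to1$ as $t\to1$, uniformly on compact subsets of $(0,1)$.* Start two copies of a firm at time $t$ from points $z<z'$ in $[2d,1-2d]$. Let them face the price $s$ and share the same noise. By Step 1, with probability tending to one as $t\to1$, both rescaled shortfalls stay bounded, and so $q_1=q'_1=0$. This holds uniformly in $z$ and $z'$.

Since $Y$ is a martingale, (3.2) gives
$$
\mathbb Eq_1=\lambda\tau\big(z-f(t,z)\big), \tag{A.8}
$$
and similarly for $z'$. By (A.1), $|q'_1-q_1|\le\lambda\tau(z'-z)$. Therefore
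$$
0\le1-\frac{f(t,z')-f(t,z)}{z'-z}\le\mathbb P(q_1\ne q'_1)\to0.
$$

*Step 3: Most exactly compliant firms lie well inside $(0,1)$.* In a quiet sub-population, on the event $\{\bar q_1=0\}$,
$$
\bar z_t=\frac1\tau\int_t^1\bar Y_r\,dr+\frac1{\lambda\tau}\int_t^1\sigma_r\,dW_r .
$$
The first term lies in $[0,1]$, and the second tends to zero in probability.

Since $z-f(t,z)$ is nondecreasing, the map $\bar z_0\mapsto\bar z_t$ does not shrink distances when the noise is fixed. Hence $\bar z_t$ lies in any given interval of length $x$ with probability at most $\omega(x):=\sup_{a}\mathbb P(\bar z_0\in[a,a+x])$. It follows that
$$
\liminf_{t\to1}\mathbb P\big(\bar z_t\in[3d,1-3d]\big)\ge\mathbb P(\bar q_1=0)-2\omega(4d). \tag{A.9}
$$
The initial law is atomless, so $\omega(4d)\to0$ as $d\to0$.

The map $\bar z_0\mapsto\bar z_t$ is also continuous and onto $\mathbb R$. For an initial law of full support, Step 1 therefore gives $\mathbb P(\bar q_1=0)>0$. This justifies the comment after Proposition 4.4.

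*Step 4: $\mathbb E|u_0|\ge cN^{-1/2}$.* Take a sub-population with $\mathbb P(\bar q_1=0)>0$, and suppose that its $Y_0$ is a.s. constant. For any two starting points in a set of full measure, (A.8) gives $\mathbb E\Delta q_1=\Delta q_0$. Together with (A.1), this forces $\Delta q_1=\Delta q_0$ a.s.

Thus $\bar q_1$ is the sum of $q_0$ and an independent variable, so it has no atoms. This is a contradiction. Hence $\operatorname{Var}Y_0>0$, and (A.2) applies.

*Step 5: Growth.* Put $\nu=\frac12-\beta\rho_*\in(0,\frac12)$, and fix $0<\kappa<\min\{\beta,\nu/16,\rho_*/2\}$. Let $t_0=1-N^{-\kappa}$ and $t_1=1-N^{-\beta}$. Choose $d\in(0,\frac16)$ so that $2\omega(4d)<\kappa$ in every quiet sub-population.

Let $I$ be the set of quiet firms with $\bar z^i_{t_0}\in[3d,1-3d]$ and $\sup_{t\ge t_0}|B^i_t-B^i_{t_0}|\le d/4$. Membership of $I$ is independent across firms. Let $G$ be the event that
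$$
\sum_{i\in I}w_i\rho_i\ge\rho_*-\kappa,\qquad N^\kappa\int_0^{t_0}|u_t|\,dt\le d,\qquad\int_{t_0}^{t_1}\frac{|u_t|}{\tau}\,dt\le\frac d4 .
$$
The first condition fails with probability $O(1/N)$, by (A.9) and Chebyshev's inequality. The second fails with probability $O(N^{-1/2+\kappa})$, by (A.5). The third fails with probability at most $N^{-\nu+o(1)}$, by part (a). Thus $\mathbb P(G^c)\le N^{-\nu/2}$.

On $G$, (A.6) gives $z^i_{t_0}\in[2d,1-2d]$ for every $i\in I$, and (A.7) holds for these firms. By Steps 1 and 2 and Proposition 3.2(a), on $G$ we have
$$
A_t\ge(1-\kappa)(\rho_*-\kappa)\ge r:=\rho_*-2\kappa\qquad\text{for a.e. }t\in[t_0,t_1].
$$
Apply Tanaka's formula to $\tau^r|u_t|$ and take expectations. Since $A\ge0$ everywhere,
$$
N^{-\beta r}\,\mathbb E|u_{t_1}|\ge N^{-\kappa r}\,\mathbb E|u_{t_0}|-\int_{t_0}^{t_1}\tau^{r-1}\,\mathbb E\big[|u_t|\mathbf 1_{G^c}\big]\,dt.
$$
By Step 4 and the monotonicity of $\mathbb E|u_t|$, the first term is at least $cN^{-1/2-\kappa}$. By the Cauchy–Schwarz inequality and part (a), the integral is at most $N^{-1/2-\nu/4+2\kappa+o(1)}$. This is of smaller order, because $3\kappa<\nu/4$. Hence $\mathbb E|u_{t_1}|\ge cN^{-1/2+\beta\rho_*-3\kappa}$. Since $\kappa$ can be arbitrarily small, (b) follows. ∎

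### A.6 Proof of Proposition 5.2

(a) Let $(g^*,\Gamma^*)$ be the control process of firm $i$ when nobody deviates, and let $(g,\Gamma)$ be a deviation. Write $\Delta$ for the change that the deviation causes. Let $\|\cdot\|$ be the norm of $L^2(dt\otimes\mathbb P)$, and put $D=\|\Delta\Gamma\|$. By (5.1),
$$
\Delta S=Q+\frac{\Delta\Gamma}{\Lambda_{-i}},\qquad Q=\frac1{\Lambda_{-i}}\sum_{j\ne i}\frac{\Delta Y^j}{\gamma_j},\qquad|Q|\le1.
$$
By (A.1), $\int_0^1|\Delta Y^j|\le\rho_j\int_0^1|\Delta S|$ for $j\ne i$. Since $\max_k\rho_k<1$, we obtain the pathwise bound
$$
\int_0^1\big(|\Delta S_t|+|Q_t|\big)\,dt\le\frac CN\int_0^1|\Delta\Gamma_t|\,dt .
$$
In particular $\|Q\|^2\le CD/N$. As $\Gamma^*$ is bounded,
$$
-\mathbb E\int\Gamma\,\Delta S=-\mathbb E\int\Gamma^*\Delta S-\mathbb E\int Q\,\Delta\Gamma-\frac{D^2}{\Lambda_{-i}}\le\frac{CD}{N}+\frac{CD^{3/2}}{\sqrt N}.
$$

By Proposition 3.1(c), $\bar J(g^*,\Gamma^*)=\min\bar J+\|u\|^2/(2\gamma_i)$. Strong convexity at the midpoint of the two controls gives
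$$
\min\bar J\le\tfrac12\bar J(g,\Gamma)+\tfrac12\bar J(g^*,\Gamma^*)-\tfrac{\gamma_i}{8}D^2 .
$$
Hence $\bar J(g^*,\Gamma^*)-\bar J(g,\Gamma)\le\|u\|^2/\gamma_i-\gamma_iD^2/4$.

The gain from the deviation equals
$$
\bar J(g^*,\Gamma^*)-\bar J(g,\Gamma)-\mathbb E\int u\,\Delta\Gamma-\mathbb E\int\Gamma\,\Delta S .
$$
It is therefore at most
$$
\frac{\|u\|^2}{\gamma_i}-\frac{\gamma_i}{4}D^2+\|u\|D+\frac{CD}{N}+\frac{CD^{3/2}}{\sqrt N}\le C\big(\|u\|^2+N^{-2}\big),
$$
by Young's inequality.

(b) Let firm $i$ keep the trading process $\Gamma^*$ and generate at the rate $g^*-e\ge0$. By (5.1) and uniqueness, the price is unchanged. The new inventory is $X^i_t-\int_0^te_r\,dr$. The firm can recover $X^i$ from this inventory and the price, so the deviation uses only the information allowed in [13].

The terminal inventory is also unchanged, so only the generation cost is affected. Since $\zeta_i(g^*-h)=Y^i$, the gain is
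$$
\mathbb E\int_0^1\Big(e_tY^i_t-\frac{\zeta_i}{2}e_t^2\Big)dt .
$$
Average this over $i$ with the weights $w_i$. Since $\sum_iw_iY^i=s+u$ and $\int_0^1e_t\,dt=0$, the claim follows. ∎
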